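# Optimal one-step contraction with scalarized Hessians in box-constrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once an active-set method for $m$ objectives settles on a face of the box, its speed depends on the direction used within that face. We ask what can be achieved by a direction computed at the current point alone, from first-order data and $r$ scalarized Hessians, when no objective may increase. We consider faces of dimension at least $m$ on which the Hessians are positive definite and locally Lipschitz, and critical points with affinely independent gradients. If the scalarization weights are chosen from first-order data, the best worst-case factor by which one step reduces the Newton decrement near such a point is exactly $\max\{0,1-2/\lceil m/r\rceil\}$. The factor can be zero if and only if $r\ge m/2$, even when the weights are chosen adaptively. The lower bound rests on Tverberg's theorem, and an explicit direction attains it. In contrast, the truncated Newton–Gradient direction of Fazzio, Prudente and Schuverdt has worst-case factor one for every $m\ge2$ on faces of dimension greater than $m$.

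**Key words:** Multiobjective optimization, active-set method, scalarized Hessian, local convergence, Tverberg's theorem.

## 1 Introduction

Second derivatives are expensive when several objectives must be minimized together, because each objective has its own Hessian. We study how many of them are needed for the problem

$$\min_x F(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in\mathcal B,\tag{1}$$

where $\mathcal B$ is a box and $m\ge2$.

Fazzio, Prudente and Schuverdt [6] extended the active-set method of Birgin and Martínez [2] to (1). Their algorithm, MAMBO, decreases every objective at every iteration and, under a nondegeneracy assumption, eventually stays on one face. There it uses a truncated version of the Newton–Gradient direction of [8], which requires only one weighted sum of the Hessians. The local speed of this scheme is not analyzed in [6].

Several other ways of using curvature are available. The Newton method of [7] and the BFGS method of [12] converge superlinearly on strongly convex problems, but keep a matrix for each objective. Methods with one common matrix appear in [1, 9], and superlinear convergence is obtained in [3] through a nonmonotone line search. A common metric is combined in [4] with scalings learned from earlier iterates; see [5] for further preconditioned methods. Lower bounds for first-order methods are given in [13]. We know of no result relating the number of Hessians to the speed attainable when all objectives must decrease.

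We determine this relation for directions that are *one-point* in the sense of Traub [14], that is, computed without memory or evaluations elsewhere. Under the assumptions of Section 2, on faces of dimension at least $m$, the optimal worst-case contraction factor of one step with $r$ nonadaptively scalarized Hessians is

$$\max\Big\{0,\;1-\frac{2}{\lceil m/r\rceil}\Big\}.$$

No condition number appears in this formula. One Hessian gives the factors $0$, $1/3$ and $1/2$ for two, three and four objectives. Half of the Hessians, rounded up, are necessary and sufficient for the factor zero. With that many, the contraction is quadratic if all multipliers are positive.

We also give conditions under which MAMBO accepts the new steps, and we explain why its original direction can be arbitrarily slow. Finally, one additional evaluation of $F$ removes the one-point restriction and restores quadratic convergence with a single Hessian.

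Section 2 fixes the setting. Section 3 describes the direction, and Section 4 analyzes it. Section 5 proves the lower bounds and the main theorem. Section 6 treats the two implementation questions just mentioned, and Section 7 concludes.

**Notation.** The unit simplex of $\mathbb R^m$ is $\Delta_m$, the coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $|p|=\sum_jp_j$ for $p\ge0$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2 Preliminaries

Fix a face $\mathcal F$ of $\mathcal B$ with $n$ free variables, and regard it as an open box in $\mathbb R^n$. All derivatives are taken in these variables. The following assumption is in force throughout.

**Assumption 2.1.** *On $\mathcal F$, every $f_j$ has a positive definite, locally Lipschitz Hessian.*

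At a point $x$, write $g_j=\nabla f_j(x)$ and $H_j=\nabla^2f_j(x)$. For $w\in\mathbb R^m$, let $f_w$, $g_w$ and $H_w$ be the corresponding weighted sums. Put $\mathcal D(x,d)=\max_jg_j^\top d$, and call $d$ a *descent direction* if $\mathcal D(x,d)<0$.

The steepest descent direction on the face is $v=-g_\lambda$, where $\lambda$ minimizes $\|g_\lambda\|$ over $\Delta_m$. We call $x$ *critical* if $v=0$. Progress is measured by the *Newton decrement*

$$\delta=\delta(x):=\min_{\nu\in\Delta_m}\|g_\nu\|_{H_\nu^{-1}}.\tag{2}$$

By duality, $-\delta^2/2$ is the optimal value of the Newton subproblem of [7].

**Definition 2.2.** A critical point $x^*\in\mathcal F$ is *regular* if $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$ are affinely independent. Its unique multiplier is denoted by $\lambda^*$ and may have zero entries.

**Lemma 2.3.** *Let $x^*$ be regular. As $x\to x^*$, we have $\delta\asymp\|v\|=O(\|x-x^*\|)$ and $\lambda\to\lambda^*$. If $\mu\in\Delta_m$ and $\|g_\mu\|=O(\delta)$, then $\|\mu-\lambda\|=O(\delta)$.*

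*Proof.* Near $x^*$, the eigenvalues of all $H_\nu$ with $\nu\in\Delta_m$ lie in a compact subset of $(0,\infty)$. Hence $\delta\asymp\|v\|\le\|g_{\lambda^*}\|=O(\|x-x^*\|)$. Affine independence gives $\|\mu-\mu'\|=O(\|g_\mu-g_{\mu'}\|)$ on $\Delta_m$, which proves the other claims. □

**Definition 2.4.** Let $1\le r\le m$. An *$r$-Hessian rule* is a Borel measurable procedure that reads $(x,F(x),JF(x))$, selects $w^1,\dots,w^r\in\Delta_m$, reads $H_{w^1},\dots,H_{w^r}$, and returns a direction $d(x)$. In an *adaptive* rule, $w^i$ may also depend on $H_{w^1},\dots,H_{w^{i-1}}$. The *contraction factor* of a rule $\mathcal R$ is

$$\rho(\mathcal R):=\sup_{F,\,x^*}\ \limsup_{\substack{x\to x^*\\ \delta(x)>0}}\ \inf_\alpha\frac{\delta(x+\alpha d(x))}{\delta(x)}.$$

The supremum is over all $F$ satisfying Assumption 2.1 and their regular points. The infimum is over all $\alpha\ge0$ with $x+\alpha d(x)\in\mathcal F$ and $F(x+\alpha d(x))\le F(x)$.

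Thus a lower bound on $\rho$ applies to every monotone line search. Our upper bounds use explicit step sizes.

We also recall the face-exploring iteration of MAMBO [6, Step 4]. Its parameters satisfy $0<\Gamma<1$, $0<c_1<1/2$, $c_1<c_2<1$ and $N>1$. The direction must satisfy

$$\mathcal D(x,d)\le-\Gamma\|v\|\|d\|.\tag{3}$$

If $x+d\in\mathcal F$, the unit step is accepted when

$$f_j(x+d)\le f_j(x)+c_1\mathcal D(x,d)\quad\text{for all }j,\tag{4}$$

$$\mathcal D(x+d,d)\ge c_2\mathcal D(x,d).\tag{5}$$

If (4) fails, the method backtracks. If only (5) fails, it repeatedly multiplies the step size by $N$ for as long as all objectives keep decreasing. Trial points outside the face receive special treatment, which will not be needed here.

We finish with the combinatorial result behind the lower bound.

**Theorem 2.5** (Tverberg [15]). *Any family of at least $(K-1)r+1$ points in $\mathbb R^{r-1}$ can be partitioned into $K$ subfamilies whose convex hulls have a common point.*

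## 3 The grouped Newton algorithm

Let $K:=\lceil m/r\rceil$. The algorithm divides the objectives into $r$ groups and evaluates one Hessian for each group. It computes a Newton step and then makes a small correction that redistributes the slopes among the objectives.

**Algorithm 1** (Grouped Newton direction)

---

Let $x\in\mathcal F$ and a partition of $\{1,\dots,m\}$ into nonempty groups $G_1,\dots,G_r$ of size at most $K$ be given.

**Step 1.** *Weights.* If $v=0$ or the gradients are affinely dependent, return $v$. Otherwise set $w_j:=\max\{\lambda_j,\|v\|^{1/2}\}$.

**Step 2.** *Hessians.* Evaluate $B_i:=\sum_{j\in G_i}w_jH_j$ and set $H:=\sum_iB_i=H_w$.

**Step 3.** *Newton step.* Compute
$$d_0:=\operatorname*{argmin}_d\ \mathcal D(x,d)+\tfrac12d^\top Hd.$$

**Step 4.** *Target slopes.* For $j\in G_i$, set
$$b_j:=\frac{d_0^\top B_id_0}{|G_i|\,w_j}.$$

**Step 5.** *Correction.* Let $d_1$ be the least-norm solution of
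$$(g_j-g_m)^\top d_1=b_m-b_j,\qquad j<m.$$
Return $d:=d_0+d_1$.

---

Three comments are in order.

1. *Information used.* Each $B_i$ is a positive multiple of a scalarized Hessian, so Algorithm 1 is a nonadaptive $r$-Hessian rule. If $\mu$ minimizes $\|g_\mu\|_{H^{-1}}$ over $\Delta_m$, the optimality conditions of Step 3 give
$$d_0=-H^{-1}g_\mu,\qquad q:=d_0^\top Hd_0=\|g_\mu\|_{H^{-1}}^2,\qquad g_j^\top d_0\le-q.\tag{6}$$

2. *Role of the groups.* A quadratic tolerates a step of size $t$ when its rate of descent is at least $t/2$ times its curvature. Any member of a group may carry almost all the curvature of that group. Dividing the group's weighted slope equally makes every $t<2/K$ safe.

3. *Earlier ideas.* Step 3 is the common-metric subproblem of [1, 3, 9]. Matching slopes to curvatures motivates the scalings of [4], and Step 5 has the form of a second-order correction [10]. For $r=1$, the products $w_jb_j$ are equal, as in the bargaining condition of [11].

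## 4 Convergence analysis

In this section, $x^*$ is regular and $x\to x^*$ through noncritical points. Whenever $w\to\lambda^*$, relation (6) and Lemma 2.3 give

$$\sqrt q\asymp\|d_0\|\asymp\|g_\mu\|\asymp\delta,\qquad\|\mu-\lambda\|=O(\delta).\tag{7}$$

We state the basic estimate for general $w$ and $b$, so that it can be used again in Section 6.

**Lemma 4.1.** *Let $d$ be computed by Steps 3 and 5 from $w,b\in\mathbb R^m_+$, with $H=H_w$. Suppose that, for a constant $\chi\ge1$ and for $\omega=\delta$ or $\omega=\delta^{1/2}$,*

$$\begin{gathered}\|w-\lambda\|=O(\omega),\qquad\|b\|=O(\omega\delta),\\ \mu^\top b\le(1+O(\omega))q,\qquad d_0^\top H_jd_0\le(\chi+O(\omega))b_j\quad\text{for all }j.\end{gathered}\tag{8}$$

*Then, for all $j$ and uniformly for bounded $t\ge0$:*

*(a) $\|d-d_0\|=O(\omega\delta)$ and $-g_j^\top d\ge(1/\chi-O(\omega))\,d^\top H_jd$;*

*(b) $f_j(x+td)\le f_j(x)+t\,(1-t\chi/2-O(\omega))\,g_j^\top d$;*

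*(c) $\nabla f_\mu(x+td)^\top d=-(1-t+O(\omega))\,q$;*

*(d) $\delta(x+td)\le(|1-t|+O(\omega))\,\delta(x)$.*

*Proof.* Affine independence gives $\|d_1\|=O(\|b\|)=O(\omega\delta)$. By Step 5, the number $\zeta:=g_j^\top d_1+b_j$ does not depend on $j$. Averaging with the weights $\mu$ yields

$$\zeta=g_\mu^\top d_1+\mu^\top b\le q+O(\omega\delta^2).$$

Hence, by (6),

$$-g_j^\top d\ge q+b_j-\zeta\ge b_j-O(\omega\delta^2).$$

Since $d^\top H_jd=(1+O(\omega))\,d_0^\top H_jd_0\asymp\delta^2$, the last condition in (8) proves (a). Part (b) follows from (a) and

$$f_j(x+td)=f_j(x)+t\,g_j^\top d+\tfrac12t^2d^\top H_jd+O(t^3\delta^3).$$

By (7) and (8), $\|H_\mu-H\|=O(\omega)$. Therefore

$$\nabla f_\mu(x+td)=g_\mu+tH_\mu d+O(\delta^2)=(1-t)g_\mu+O(\omega\delta).$$

Multiplying by $d$ gives (c). Using $\mu$ in (2) at $x+td$ gives $\delta(x+td)\le(|1-t|+O(\omega))\sqrt q$.

Finally, let $\nu$ attain the minimum in (2) at $x$. Lemma 2.3 shows that $\|H_\nu-H\|=O(\omega)$. Thus $\sqrt q\le\|g_\nu\|_{H^{-1}}\le(1+O(\omega))\delta$, which proves (d). □

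**Theorem 4.2.** *Let $d$ be the output of Algorithm 1 at a noncritical point sufficiently close to a regular point $x^*$.*

*(a) Conditions (8) hold with $\chi=K$ and $\omega=\delta^{1/2}$. For $t=\min\{1,2/K\}-\|v\|^{1/3}$,*
$$F(x+td)<F(x),\qquad\delta(x+td)\le\big(\max\{0,1-2/K\}+O(\delta^{1/3})\big)\delta(x).$$

*(b) If $r\ge m/2$ and $\lambda^*>0$, conditions (8) hold with some $\chi<2$ and $\omega=\delta$. In this case,*
$$F(x+d)<F(x),\qquad\delta(x+d)=O(\delta(x)^2).$$

*Proof.* (a) Step 1 gives $\|w-\lambda\|=O(\delta^{1/2})$ and $1/w_j=O(\delta^{-1/2})$, so $b_j=O(\delta^{3/2})$. By (7), $\mu_j\le\lambda_j+O(\delta)\le(1+O(\delta^{1/2}))w_j$. Since $w^\top b=q$, the third condition in (8) follows.

For $j\in G_i$ we have $w_jH_j\preceq B_i$, and hence $d_0^\top H_jd_0\le Kb_j$. The stated step size satisfies $1-tK/2\ge\|v\|^{1/3}/2$, which dominates $O(\delta^{1/2})$. Now apply Lemma 4.1(b) and (d).

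(b) Here $K\le2$. Near $x^*$ we have $w=\lambda$, with entries bounded away from zero. The first three conditions in (8) therefore hold with $\omega=\delta$.

By positive definiteness, there is $\gamma\in(0,1/2]$ such that $w_lH_l\succeq\gamma B_i$ for all $i$ and $l\in G_i$. In a group of two, it follows that $w_jH_j\preceq(1-\gamma)B_i$. In a group of one, $b_j=d_0^\top H_jd_0$. Thus the last condition holds with $\chi=2(1-\gamma)$. Apply Lemma 4.1 with $t=1$. □

We next place these steps inside MAMBO. Fix $t\in(0,1]$. Let a face-exploring iteration use $td$ when this vector is defined and satisfies (3), and $v$ otherwise. This choice is admissible in [6], so the global convergence results of that paper still apply.

**Theorem 4.3.** *Suppose that this version of MAMBO generates an infinite sequence that eventually lies in $\mathcal F$ and converges to a regular point $x^*$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue among all the matrices $\nabla^2f_j(x^*)$. Assume (8), together with*

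$$t\chi<2(1-c_1),\qquad\Gamma\chi\kappa<1.$$

*Then*

$$\limsup_{k\to\infty}\frac{\delta(x^{k+1})}{\delta(x^k)}\le1-t.$$

*If $t=1$ and $\omega=\delta$, the sequence converges to $x^*$ Q-quadratically.*

*Proof.* A face-abandoning iteration leaves $\mathcal F$, so all late iterations are face-exploring. Let $x=x^k$ with $k$ large. Since $\|v\|\le\|g_\mu\|=\|Hd_0\|$, Lemma 4.1(a) gives

$$-\mathcal D(x,d)\ge\frac{1-o(1)}{\chi\kappa}\|v\|\|d\|.$$

Thus $td$ satisfies (3). It also satisfies (4), by Lemma 4.1(b).

Let $i_0$ be the least integer with $tN^{i_0}\ge3$. All trial points $x+tN^id$ with $0\le i\le i_0$ lie in $\mathcal F$. Integrating Lemma 4.1(c), we obtain, for bounded $\tau\ge0$,

$$f_\mu(x+\tau d)=f_\mu(x)+\tfrac q2\big((1-\tau)^2-1+O(\omega)\big).$$

Extrapolation accepts only points that decrease $f_\mu$, so it does not accept the trial with index $i_0$. The final step $\tau d$ satisfies $(1-\tau)^2\le(1-t)^2+O(\omega)$. Lemma 4.1(d) now proves the first claim.

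If $t=1$, then $\mathcal D(x+d,d)\ge\nabla f_\mu(x+d)^\top d=O(\omega\delta^2)$, whereas $-\mathcal D(x,d)$ is at least a constant times $\delta^2$. Hence (5) holds and $x^{k+1}=x+d$.

When also $\omega=\delta$, we get $\delta(x^{k+1})=O(\delta(x^k)^2)$. Summing the lengths of the remaining steps gives $\|x^k-x^*\|=O(\delta(x^k))$. Lemma 2.3 gives the reverse estimate, and Q-quadratic convergence follows. □

In particular, when $\lambda^*>0$ and $c_1,\Gamma$ are small enough for the problem, Algorithm 1 with $r=\lceil m/2\rceil$ makes such a run quadratically convergent.

## 5 Lower bounds and the optimal contraction factor

The lower bounds use only quadratics with Hessians $p_jI$, where $p>0$. The *shares* of a descent direction $d$ are

$$s_j:=\frac{g_j^\top d}{\sum_lg_l^\top d}.$$

For $\beta>0$, call $d$ *$\beta$-unbalanced* if it is not a descent direction, or if

$$s_j\le\beta\,p_j/|p|\quad\text{for some }j.\tag{9}$$

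We first show that an unbalanced direction forces a short step.

**Lemma 5.1.** *Suppose that $\nabla^2f_j\equiv p_jI$ and that $x^*$ is regular with $\lambda^*=\mathbf 1/m$. Let $x\to x^*$ through noncritical points at which $d$ is $\beta$-unbalanced. If $h=\alpha d$ with $\alpha\ge0$ and $F(x+h)\le F(x)$, then*

$$\delta(x+h)\ge(1-2\beta-o(1))\,\delta(x).$$

*Proof.* We may assume $h\ne0$. Monotonicity means that

$$\tfrac12p_j\|h\|^2\le-g_j^\top h\quad\text{for all }j.\tag{10}$$

So $d$ is a descent direction, and (9) holds. Summing (10) and using $\sum_jg_j\to0$ shows that $h\to0$.

Let $\mu$ and $\nu$ attain the minimum in (2) at $x$ and $x+h$, respectively. Both tend to $\mathbf 1/m$ by Lemma 2.3. Put $\bar p=|p|/m$. Since all the numbers $-g_l^\top h$ are positive, (9) and (10) give

$$\tfrac12\bar p\|h\|^2\le\frac\beta m\sum_l(-g_l^\top h)\le(\beta+o(1))(-g_\mu^\top h)\le(\beta+o(1))\sqrt{\bar p}\,\delta(x)\|h\|.$$

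Thus $\|h\|_{H_\nu}\le(2\beta+o(1))\delta(x)$. Finally,

$$\delta(x+h)=\|g_\nu+H_\nu h\|_{H_\nu^{-1}}\ge\delta(x)-\|h\|_{H_\nu}.\qquad\square$$

Fix a rule and the first-order data $(x,F(x),JF(x))$. Each $p>0$ determines one quadratic problem with these data and Hessians $p_jI$. If $W$ is the matrix with rows $w^1,\dots,w^r$, the Hessians read by the rule reveal only $Wp$. Call $p$ *bad* if the returned direction is $\beta$-unbalanced.

**Lemma 5.2.** *Let $\beta>1/K$ for a nonadaptive rule, or $\beta>r/m$ for an adaptive rule. There are $M,c>0$, depending only on $m,r,\beta$, such that the bad vectors in*

$$\mathcal P:=\{p\in(0,M]^m:|p|\ge1\}$$

*have Lebesgue measure at least $c$.*

*Proof.* Choose $\eta\in(0,1)$ such that $(1+\eta)^2/K\le\beta$ in the nonadaptive case, and $(1+\eta)^3r/m\le\beta$ in the adaptive case. Put $M=4m/\eta$.

*Case (A): nonadaptive rules.* Here $W$ does not depend on $p$. We claim that there are disjoint sets $J_1,\dots,J_K\subset\{1,\dots,m\}$ and vectors $p^1,\dots,p^K\ge0$ with

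$$Wp^1=\dots=Wp^K,\qquad1\le|p^i|\le1+\frac1\eta,\qquad|p^i|\le(1+\eta)\sum_{j\in J_i}p^i_j.\tag{11}$$

By compactness, the claim passes to limits in $W$. We may therefore assume that all entries of $W$ are positive.

Divide each column of $W$ by its sum. This gives $m\ge(K-1)r+1$ points in an affine space of dimension $r-1$. By Theorem 2.5, there are disjoint sets $J_i$ and nonzero vectors $u^i\ge0$, supported on $J_i$, such that all $Wu^i$ coincide. Relabel and rescale them together so that $1=|u^1|\le|u^i|$ for all $i$. Set

$$p^i=(1-\tau_i)u^1+\tau_iu^i,\qquad\tau_i=\min\{1,\,1/(\eta|u^i|)\}.$$

If $\tau_i=1$, then $p^i$ is supported on $J_i$ and $|p^i|\le1/\eta$. Otherwise $p^i$ has mass $1/\eta$ on $J_i$ and mass at most one elsewhere. This proves (11).

Let $z\in Z:=(0,\eta/m]^m$. The vectors $p^i+z$ belong to $\mathcal P$ and produce the same direction. If it is not a descent direction, they are all bad. Otherwise, some $J_i$ has total share at most $1/K$. For $p=p^i+z$, we have $|p|\le(1+\eta)|p^i|$, so

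$$\sum_{j\in J_i}s_j\le\frac1K\le\frac{(1+\eta)^2}{K}\sum_{j\in J_i}\frac{p_j}{|p|}.$$

Hence $p$ is bad. Thus $K$ translates of the bad set cover $Z$, and we may take $c=(\eta/m)^m/K$.

*Case (B): adaptive rules.* Run the rule with some $p^0\in[1,1+\eta]^m$, and let $W$ be the resulting matrix. Every positive vector in

$$\Phi:=\{p\ge0:Wp=Wp^0\}$$

produces the same run. Moreover, $|p|\ge(Wp)_1\ge1$ on $\Phi$. Put $Q=(0,M]^m$ and $\xi=\eta/(2mM)$. We show that a fraction at least $\xi^m$ of $\Phi\cap Q$ is bad. This is clear unless the rule returns a descent direction, so let $s$ be its shares.

The point $p^0$ is a nonnegative combination of vectors $u$, each of which is a vertex of $\Phi$ or a coordinate vector in $\ker W$. Each has at most $r$ nonzero entries, so $|u|^2\le r\|u\|^2$. Since $s^\top p^0\le(1+\eta)|p^0|/m$, one of them satisfies

$$s^\top u\le(1+\eta)\frac{|u|}m\le(1+\eta)\frac rm\frac{\|u\|^2}{|u|}.$$

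Consequently, $s_j\le(1+\eta)(r/m)\,u_j/|u|$ for some $j$.

Let $\tau=|p^0|/(\eta|u|)$. Define $p^1=u$ if $u$ is a vertex and $\tau\ge1$, and $p^1=(1-\tau)p^0+\tau u$ if it is a vertex and $\tau<1$. If $u\in\ker W$, define $p^1=p^0+\tau u$. In each case,

$$p^1\in\Phi,\qquad|p^1|\le M,\qquad\frac{u_j}{|u|}\le(1+\eta)\frac{p^1_j}{|p^1|}.$$

For $y\in\Phi\cap Q$, the vector $p=(1-\xi)p^1+\xi y$ lies in $\Phi\cap Q$. It satisfies $p_j\ge(1-\xi)p_j^1$ and $|p|\le(1+\eta)(1-\xi)|p^1|$, so it is bad. These vectors form a homothetic copy of $\Phi\cap Q$ with ratio $\xi$, which proves the asserted fraction.

Now draw $p$ uniformly from $Q$. Applying Fubini's theorem to the queries one at a time shows that, given all the answers, $p$ is uniform on the set of vectors consistent with them. The conditional probability that $p$ is a bad vector of $\mathcal P$ is therefore at least $\xi^m$ on the event $p\in[1,1+\eta]^m$. We may take $c=(\eta\xi)^m$. □

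The bad set depends on the point at which the rule is called. Its measure does not shrink, however, and this lets us find a single problem on which the rule fails arbitrarily close to a critical point.

**Theorem 5.3.** *Let $n\ge m$. Every nonadaptive $r$-Hessian rule satisfies $\rho\ge1-2/K$. Every adaptive $r$-Hessian rule satisfies $\rho\ge1-2r/m$.*

*Proof.* Take $\beta$, $\mathcal P$ and $c$ as in Lemma 5.2. Consider parameters $\pi=(x,\varphi,a,p)$, where $\varphi\in\mathbb R^m$, $p\in\mathcal P$, and $a=(a_1,\dots,a_m)$ ranges over the linear space of tuples in $\mathbb R^n$ with sum zero. Define $F^{\pi,\varepsilon}$ by

$$f_j(y)=\varphi_j+(a_j+\varepsilon e_1)^\top(y-x)+\tfrac12p_j\|y-x\|^2.$$

The sum of these functions is minimized at $x^*=x-m\varepsilon e_1/|p|$. Expanding about that point gives $F^{\pi,\varepsilon}=F^{S_\varepsilon\pi,\,0}$, where

$$S_\varepsilon\pi:=\Big(x^*,\ F^{\pi,\varepsilon}(x^*),\ \big(a_j+\varepsilon(1-mp_j/|p|)e_1\big)_j,\ p\Big).$$

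The map $S_\varepsilon$ fixes $p$, translates $x$ and $a$ by amounts depending on $p$, and translates $\varphi$ by an amount depending on $(a,p)$. It therefore preserves Lebesgue measure.

Since $n\ge m$, there is a closed ball $\mathcal C'$ of triples $(x,\varphi,a)$ on which $x\in\mathcal F$ and $e_1,a_1,\dots,a_{m-1}$ are linearly independent. Let $\mathcal C$ be the concentric ball of half the radius.

Let $E_\varepsilon$ consist of those $\pi\in\mathcal C\times\mathcal P$ for which the rule, applied to $F^{\pi,\varepsilon}$ at $x$, returns a $\beta$-unbalanced direction. This is a Borel set. By Lemma 5.2 and Fubini's theorem, its measure is at least $c\operatorname{vol}(\mathcal C)$.

On $\mathcal C\times\mathcal P$, the map $S_\varepsilon$ moves points by $O(\varepsilon)$ uniformly. For small $\varepsilon$, all the sets $S_\varepsilon E_\varepsilon$ thus lie in $\mathcal C'\times\mathcal P$, which has finite measure. By the reverse Fatou lemma, some $\pi^*$ belongs to $S_{1/l}E_{1/l}$ for infinitely many integers $l$.

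Fix $F=F^{\pi^*,0}$, and let $x^*$ and $p$ be the first and last components of $\pi^*$. The gradients at $x^*$ have rank $m-1$ and sum zero, so $x^*$ is regular with multiplier $\mathbf 1/m$. For the selected $l$, the points $x^*+me_1/(l|p|)$ tend to $x^*$, and the rule is $\beta$-unbalanced at each. They are noncritical, since their gradients are $a_j+e_1/l$ with $e_1\notin\operatorname{span}\{a_j\}$.

Lemma 5.1 gives $\rho\ge1-2\beta$. Let $\beta$ decrease to $1/K$ or to $r/m$, respectively. □

We can now state the main result.

**Theorem 5.4.** *Let $n\ge m\ge2$ and $1\le r\le m$. The minimum contraction factor over nonadaptive $r$-Hessian rules is*

$$\max\Big\{0,\;1-\frac2{\lceil m/r\rceil}\Big\},$$

*and Algorithm 1 attains it. An $r$-Hessian rule with factor zero, adaptive or not, exists if and only if $r\ge m/2$.*

*Proof.* Combine Theorems 4.2(a) and 5.3. □

**Remark 1.** Suppose that $r=1$ and that the step $h$ must also satisfy (4). The sets $J_i$ in Case (A) are singletons, so we may require the index in (9) to have the smallest share. For this index, (4) multiplies the right side of (10) by $1-c_1$. The same proof then gives the lower bound $1-2(1-c_1)/m$. This matches Theorem 4.3 as $t$ approaches its upper limit.

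## 6 Implementation aspects

### 6.1 The truncated Newton–Gradient direction

The direction in [6, Section 6.3] is obtained by applying conjugate gradients (CG), started at zero, to $\frac12z^\top H_\lambda z+g_\lambda^\top z$. When an iterate violates (3), the preceding one is returned. The first iterate is a multiple of $v$. We show that the second is typically rejected.

**Proposition 6.1.** *Let $x^*$ be regular with $\lambda^*>0$. Let $A=\nabla^2f_{\lambda^*}(x^*)$, and let $P$ be the orthogonal projector onto $T=\ker JF(x^*)$. If $APAu\notin T$, then the second CG iterate at $x^*+\varepsilon u$ is not a descent direction for any sufficiently small $\varepsilon>0$. Unless $AT\subset T$, this applies to all $u$ outside a proper subspace.*

*Proof.* Near $x^*$ we have $\lambda>0$. Hence $g_\lambda$ is the projection of $g_{\lambda^*}$ onto the orthogonal complement of the differences $g_j-g_m$. This complement tends to $T$, so $g_\lambda/\varepsilon\to\hat g:=PAu$.

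Since $\hat g\in T$ and $A\hat g\notin T$, these two vectors are independent. The second CG iterate, divided by $\varepsilon$, therefore tends to the minimizer $\hat z$ of $\frac12z^\top Az+\hat g^\top z$ on their span.

The vector $\hat z$ is not a multiple of $\hat g$. Otherwise the residual $A\hat z+\hat g$ would be a nonzero vector both in that span and orthogonal to it. Hence $\hat z\notin T$. The numbers $\nabla f_j(x^*)^\top\hat z$ are thus not all zero, while their $\lambda^*$-weighted sum vanishes. One of them is positive, which proves the first claim. The second follows because $PA$ maps onto $T$. □

**Corollary 6.2.** *Let $n>m\ge2$ and $\kappa>1$. There is a strongly convex quadratic problem on which MAMBO with the truncated Newton–Gradient direction satisfies*

$$\delta(x^{k+1})=\frac{\kappa-1}{\kappa+1}\,\delta(x^k)>0\quad\text{for all }k,$$

*from starting points arbitrarily close to a regular point. The contraction factor of this direction is one.*

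*Proof.* Let $\mathcal B=[-1,1]^n$, and choose $a_1,\dots,a_m$ with sum zero that span the last $m-1$ coordinates. Set

$$f_j(x)=\tfrac12x^\top Ax+a_j^\top x,\qquad A=I+(\kappa-1)e_2e_2^\top+\tfrac12(e_1e_n^\top+e_ne_1^\top).$$

The origin is regular with multiplier $\mathbf 1/m$, and $e_1,e_2\in T$. On $T$, all objectives coincide and $\delta(x)^2=x^\top Ax$.

For $u_\pm=\kappa e_1\pm e_2$ we have $PAu_\pm=\kappa(e_1\pm e_2)$ and $APAu_\pm\notin T$. For small $\varepsilon$, Proposition 6.1 shows that the direction at $\varepsilon u_\pm$ is the first CG iterate,

$$d=-\frac{2\varepsilon\kappa}{\kappa+1}(e_1\pm e_2).$$

The unit step minimizes every objective, and also $\delta$, along this line. It therefore satisfies (4) and (5), and it leads to $\frac{\kappa-1}{\kappa+1}\varepsilon u_\mp$. Iterations in the interior of $\mathcal B$ are face-exploring, so the first claim follows by induction. The example can be translated into any $n$-dimensional face, and letting $\kappa\to\infty$ gives $\rho=1$. □

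### 6.2 One additional function evaluation

The curvatures that Algorithm 1 bounds can instead be measured, in the spirit of [10]. Take $w=\lambda$ and $H=H_\lambda$ and, when $x+d_0\in\mathcal F$, replace Step 4 by

$$b_j:=2\big(f_j(x+d_0)-f_j(x)-g_j^\top d_0\big).\tag{12}$$

This uses the same single Hessian as [6], but it is no longer a one-point rule.

**Corollary 6.3.** *Use (12) and $t=1$ in MAMBO. Suppose that the sequence is as in Theorem 4.3 and that $\Gamma\kappa<1$, with $\kappa$ defined there. Then the convergence is Q-quadratic for every $m$ and every $c_1<1/2$, even if $\lambda^*$ has zero entries.*

*Proof.* Taylor's formula gives $b_j=d_0^\top H_jd_0+O(\delta^3)$. By (7), $\mu^\top b=q+O(\delta^3)$. Thus (8) holds with $\chi=1$ and $\omega=\delta$, and Theorem 4.3 applies. □

## 7 Final remarks

A scalarized Hessian locates the Newton step, but it does not reveal which objectives carry the curvature along that step. Near regular points, and with nonadaptive weights, Theorem 5.4 gives the exact cost of this uncertainty for a monotone one-point method. In the worst case, no choice of such weights is better than dividing the objectives into groups of nearly equal size.

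The lower bounds concern single steps. They do not exclude superlinear convergence over several steps, and they do not apply to methods with memory. For adaptive rules with $r<m/2$, the optimal factor lies between $1-2r/m$ and $1-2/\lceil m/r\rceil$, so it is determined here only when $r$ divides $m$. Indefinite Hessians, inexact solution of Step 3, and numerical performance remain to be studied.
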